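\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\dX}{d_{\mathcal{X}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Ball}{\operatorname{Ball}}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}
\newcommand{\descr}[1]{\medskip\noindent\textbf{#1}}

\title{Only Dense Sets Are Expensive:\\ Optimal $\dX$-Private Mechanisms for Linear Queries under Every Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under $\dX$-privacy, a data curator assigns a privacy budget to each pair of elements of the data universe, in the hope of better utility than differential privacy allows. In this paper, we determine how much utility a given metric buys for large workloads of bounded linear queries. Call $\log|B|/\diam(B)$ the density of a set $B$ of elements. Distribute the records over disjoint sets, giving no set more records than its density, so as to maximize an explicit norm of the vector of loads. We prove that this maximum is the optimal error, up to universal constant factors. The upper bound holds for every finite metric, dataset size, workload and $\ell_p$ error. The lower bound holds for almost every workload of $\pm1$ queries, in the usual regime of many queries and high privacy. Neither bound assumes anything about the dimension or the homogeneity of the metric. The mechanism, which is information-theoretic, comes from a meta procedure that turns a convex potential on histograms into a $\dX$-private synthetic dataset. We work out the resulting rates for attribute-wise budgets and for location data.
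\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} allows a curator to publish statistics of a sensitive dataset while limiting what can be learned about any one record. It protects every possible change to a record with the same budget $\epsilon$. This is often more than an application needs: one attribute may be far more sensitive than another, and a street address may need hiding when the city does not. The notion of $\dX$-privacy \cite{CABP} expresses such requirements by a metric $\dX$ on the data universe $\X$. Changing a record from $u$ to $v$ is protected with budget $\dX(u,v)$.

Kamalaruban, Perrier, Asghar and Kaafar \cite{KPAK} gave general $\dX$-private mechanisms for linear queries, by rescaling the queries and calling a differentially private mechanism. For $k$ arbitrary bounded queries on $n$ records from a universe of size $N$, their synthetic data mechanisms have maximum error $O((n^2\log N\log k/\epsilon_{\min})^{1/3})$, where $\epsilon_{\min}$ is the smallest distance. Recent results on pure differential privacy \cite{Fit,Zou} improve this to $O(\sqrt{n\log N\log k/\epsilon_{\min}})$. Both bounds see the metric only through its closest pair. They leave open the question that a curator faces when choosing budgets: \emph{given the metric, how accurately can linear queries be answered?}

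We answer this question with a single formula. Define the density of a set $B\subseteq\X$ as $\rho(B)=\log|B|/\diam(B)$. For root mean squared error, the answer is
\[
\max\Big\{\Big(\sum_j m_j^2\Big)^{1/2}:\ B_1,B_2,\dots\subseteq\X\text{ disjoint},\ \ 0\le m_j\le\rho(B_j),\ \ \sum_j m_j\le n\Big\}.
\]
For the other $\ell_p$ errors, including maximum error, only the norm applied to $m$ changes. Our main contributions are the following.
\begin{itemize}
\item We determine the minimax error of $\dX$-private query release up to universal constants, for an arbitrary finite metric (Theorem~\ref{thm:main}). No logarithmic factor is lost, in $N$ or in any other parameter.
\item We give a meta procedure that converts a convex potential on histograms into a $\dX$-private mechanism. It is an exponential mechanism whose base measure solves a pre-processing optimization problem. Its accuracy follows from the optimality conditions of that problem, without a union bound over outputs.
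\item We show that a metric with few disjoint dense sets has a local part of slow growth and a global part of small total weight. From this decomposition we build a potential that attains the optimal error.
\item We evaluate the formula in examples. For $J$ binary attributes with budgets $\epsilon_1\le\dots\le\epsilon_J$, the factor $\log N/\epsilon_{\min}\asymp J/\epsilon_1$ above is replaced by $\max_j\log(2j)/\epsilon_j$. For unevenly spread locations, the square-root law in $n$ fails, and every exponent in $(0,1/2]$ occurs.
\end{itemize}
The result has limits. Our mechanism is not computationally efficient, the lower bound needs $k$ to be large, and a specially structured workload can be easier than a typical one. We return to these points in Section~\ref{sec:discuss}.

\section{Background and $\dX$-Privacy}

This section fixes the model, defines the quantity that governs the error, and states the main theorem.

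\subsection{Notation}
Logarithms are natural, and $\ind{P}$ is $1$ if $P$ holds and $0$ otherwise. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We write $e_u$ for a standard basis vector and $\odot$ for the coordinate-wise product.

The universe is $\X=\{1,\dots,N\}$ with $N\ge2$, and $d=\dX$ is a metric on it with finite values. We write $\Ball(u,r)$ for the closed ball, and $d_u=\min_{v\ne u}d(u,v)$ for the distance from $u$ to its nearest neighbor. For $L>0$ we use the norm
\begin{equation}\label{eq:norm}
\|m\|_{[L]}:=\max\{\langle a,m\rangle:\|a\|_\infty\le1,\ \|a\|_2^2\le L\}
=\min_{m=m'+m''}\big(\|m'\|_1+\sqrt L\,\|m''\|_2\big).
\end{equation}
The two expressions agree by convex duality. A vector of $t$ ones has norm $\min\{t,\sqrt{Lt}\}$.

\subsection{$\dX$-Privacy}
A dataset is a histogram $x\in\mathcal D_n:=\{x\in\mathbb N^N:\|x\|_1=n\}$, where $n$ is public. Let $\mathcal H_n$ be the convex hull of $\mathcal D_n$. The transport distance $d(x,x')$ is the least total distance by which the records of $x$ must be moved to obtain $x'$.

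\begin{definition}[$\dX$-Privacy, \cite{CABP,KPAK}]
A mechanism $\M$ on $\mathcal D_n$ is $d$-private if, whenever $x'$ is obtained from $x$ by moving one record from $u$ to $v$, every event $E$ satisfies
\[
\Pb[\M(x)\in E]\le e^{d(u,v)}\,\Pb[\M(x')\in E].
\]
\end{definition}
The metric $d(u,v)=\epsilon\ind{u\ne v}$ gives $\epsilon$-differential privacy. We use the following standard properties \cite{MT,CABP,KPAK}.

\begin{fact}\label{fact}
\begin{enumerate}
\item Post-processing and data-independent mixing preserve $d$-privacy.
\item The adaptive composition of an $\epsilon_1d$-private and an $\epsilon_2d$-private mechanism is $(\epsilon_1+\epsilon_2)d$-private.
\item If $\M$ is $d$-private, then $\Pb[\M(x)\in E]\le e^{d(x,x')}\Pb[\M(x')\in E]$ for all $x,x'\in\mathcal D_n$.
\item Suppose that $|\ell(x,y)-\ell(x',y)|\le d(x,x')$ for all $x,x',y$. For a fixed base measure $\nu$, sampling $y$ with probability proportional to $\nu(y)e^{-\epsilon\ell(x,y)/2}$ is $\epsilon d$-private.
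\end{enumerate}
\end{fact}

\subsection{Linear Queries and Utility}
A workload is a matrix $Q\in[-1,1]^{k\times N}$, and its true answers are $Qx$. For $z\in\R^k$ and $p\in[1,\infty]$, let $|z|_p=k^{-1/p}\|z\|_p$. Thus $|\cdot|_2$ measures root mean squared error and $|\cdot|_\infty$ measures maximum error.

\begin{definition}[Error]
The optimal $\ell_p$ error of $Q$ is
\[
\err_p(Q,n):=\inf_{\M}\max_{x\in\mathcal D_n}\E\,|\M(x)-Qx|_p,
\]
where the infimum is over all $d$-private mechanisms with outputs in $\R^k$.
\end{definition}

\subsection{Density and Hiding Capacity}

\begin{definition}[Hiding Capacity]
The \emph{density} of a set $B\subseteq\X$ with $|B|\ge2$ is $\rho(B)=\log|B|/\diam(B)$. An \emph{allocation} is a family of disjoint sets $B_j\subseteq\X$ of size at least two, with real loads $0\le m_j\le\rho(B_j)$ satisfying $\sum_jm_j\le n$. The \emph{hiding capacity} $\Gamma(n,L)$ is the maximum of $\|m\|_{[L]}$ over all allocations.
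\end{definition}

\begin{theorem}[Optimal Error]\label{thm:main}
There are universal constants $C,c,k_0>0$ such that the following holds for every finite metric $d$, all $n,k\ge1$ and all $p\in[1,\infty]$. Put $L=\min\{p,\log 2k\}$ and $\Gamma=\Gamma(n,L)$.
\begin{enumerate}
\item Every $Q\in[-1,1]^{k\times N}$ satisfies $\err_p(Q,n)\le C\,\Gamma$.
\item Suppose that $d_u\le1$ for all $u$, or that $\Gamma\ge2\sqrt{nL}$. Let $t_*=\min\{n,N,4Ln^2/\Gamma^2\}$. If $k\ge\max\{k_0,(t_*\log N)^2\}$, then $\err_p(Q,n)\ge c\,\Gamma$ for all but an $e^{-\sqrt k}$ fraction of the matrices $Q\in\{-1,1\}^{k\times N}$.
\end{enumerate}
\end{theorem}

The condition $d_u\le1$ is the metric form of the usual assumption $\epsilon\le1$. The alternative condition says that $\Gamma$ exceeds the sampling error $\sqrt{nL}$. Some such condition is needed, since on two points at a large distance $R$, geometric noise has error $O(e^{-R})$. At relative error $\alpha=\Gamma/n$, the condition on $k$ holds once $k$ exceeds a fixed polynomial in $\log N$ and $1/\alpha$. Some condition on $k$ is needed as well, since one query can be answered with error $O(1/\epsilon_{\min})$ for every $n$.

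\section{$\dX$-Private Mechanisms for Linear Queries}\label{sec:mech}

In this section we construct the mechanism for part 1 of Theorem~\ref{thm:main}. We begin with an example that shows what it has to achieve.

\begin{example}
Place $m$ records together at a secret element of a set $B$. The $|B|$ possible datasets are within distance $m\diam(B)$ of each other. If $m\le\rho(B)$, no $d$-private mechanism can reliably tell where the records are. So $B$ hides about $\rho(B)$ records, and disjoint sets do so independently.

Now let $\X=\{0,1\}^J$, with budget $\epsilon$ for each attribute. The whole universe has density only $(\log2)/\epsilon$, since its diameter is large. The densest sets, up to a constant, are the balls of radius $\epsilon$, with density about $\log(J+1)/\epsilon$. An optimal mechanism therefore cannot pay for the $J$ bits that describe a record, as the analyses of SmallDB \cite{BLR} and MWEM \cite{HLM} do.

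Finally, add one new element at a tiny distance $\eta$ from an old one. This pair hides about $1/\eta$ records, but it does so only once. An optimal mechanism cannot let it raise the noise everywhere else.\qed
\end{example}

Our meta procedure starts from a potential that is adapted to the metric.

\begin{definition}[Admissible Potential]
A function $\Phi$ that is convex and continuously differentiable on an open convex neighborhood of $\mathcal H_n$ is \emph{admissible} if
\[
|\partial_u\Phi(y)-\partial_v\Phi(y)|\le d(u,v)\qquad\text{for all }y\in\mathcal H_n\text{ and }u,v\in\X.
\]
Its Bregman divergence is $D_\Phi(x,y)=\Phi(x)-\Phi(y)-\langle\nabla\Phi(y),x-y\rangle$.
\end{definition}

Given an admissible $\Phi$ and a prior $\pi$ on $\mathcal D_n$, the procedure is as follows.
\begin{enumerate}
\item Choose a finitely supported probability measure $\nu$ on $\mathcal H_n$ by solving the pre-processing problem
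\begin{equation}\label{eq:pre}
\underset{\nu}{\text{maximize}}\ \sum_{x\in\mathcal D_n}\pi(x)\log Z_\nu(x),\qquad Z_\nu(x):=\sum_y\nu(y)\,e^{-D_\Phi(x,y)/2}.
\end{equation}
\item On input $x$, output $y$ with probability $\nu(y)e^{-D_\Phi(x,y)/2}/Z_\nu(x)$.
\end{enumerate}
We call the result the \emph{Bregman mechanism} $\M_{\Phi,\pi}$. The pre-processing does not look at the input. The prior is only a device: privacy holds for all inputs, and a minimax argument will later give accuracy for all inputs.

\subsection{$\dX$-Private Bregman Mechanism}

\begin{theorem}\label{thm:breg-priv}
If $\Phi$ is admissible, then \eqref{eq:pre} has a maximizer, and $\M_{\Phi,\pi}$ is $d$-private.
\end{theorem}

The next theorem describes the utility. Once $y$ is known, a few more bits of information about $x$ cannot move its conditional mean far from $y$.

\begin{theorem}\label{thm:breg-util}
Let $x\sim\pi$ and $y\sim\M_{\Phi,\pi}(x)$. If $A$ is a function of $(x,y)$ that takes at most $M$ values, then
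\[
\E\,D_\Phi\big(\E[x\mid y,A],\,y\big)\le2\log M .
\]
\end{theorem}

We will take $A$ to be the index and sign of the query with the largest error. Proofs of both theorems are given in Appendix~\ref{app:breg}. It remains to find an admissible potential with as much curvature as possible.

\subsection{Dense Sets and the Structure of the Metric}\label{sec:structure}

Fix $L\ge\log2$ and write $\Gamma=\Gamma(n,L)$. If $\Gamma>n/4$, then the zero histogram already answers every query with error at most $4\Gamma$. So assume $\Gamma\le n/4$, and set
\begin{equation}\label{eq:params}
\sigma=\frac{4\Gamma^2}{nL},\qquad T=\frac n\sigma,\qquad\delta=\frac1{3\sigma},\qquad\lambda=16\sigma .
\end{equation}
Then $T\ge4L>2$ and $\sigma\sqrt{TL}=2\Gamma$. Call a set \emph{dense} if its density is at least $\sigma$. Let $F=\{u:d_u\le\delta\}$ be the set of elements with a very close neighbor.

\begin{lemma}\label{lem:few}
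Every family of disjoint dense sets has total density less than $n$, and hence has fewer than $T$ members. Moreover, $|F|\le4T$ and $\|(1/d_u)_{u\in F}\|_{[L]}\le12\Gamma$.
\end{lemma}

Let $r_v$ be the least $r$ such that $\Ball(v,r)$ contains a dense set, with $r_v=\infty$ if there is no dense set. Define weights $b$ and a symmetric matrix $K$ by
\[
b_v=e^{-\lambda r_v/2},\qquad K(u,v)=e^{-\lambda d(u,v)}\,\ind{0<d(u,v)<\min\{r_u,r_v\}} .
\]
The next lemma says that the kernel $e^{-\lambda d(u,v)}$ is covered by a local part $K$ with small row sums and a global part $b$ with small total weight.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item For all $u\ne v$, either $K(u,v)=e^{-\lambda d(u,v)}$ or $b_v\ge e^{-\lambda d(u,v)}$.
\item For all $u$, we have $\sum_vK(u,v)e^{\lambda d(u,v)/2}\le1/2$.
\item $\sum_vb_v\le8T$.
\end{enumerate}
\end{lemma}

These lemmas are proved in Appendix~\ref{app:structure}.

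\subsection{$\dX$-Private Heavy Element Mechanism}

Our potential will have little curvature at elements that hold many more than $\sigma$ records. We therefore find most of these elements first. For $j\ge1$, define
\[
\tau_j=32\cdot16^j\sigma,\qquad \mathsf H_j(x)=\{u\notin F:x_u\ge\tau_j\},\qquad \Delta_j(x,H)=\min\{d(x,x'):\mathsf H_j(x')=H\}.
\]
The mechanism $\M_{\mathrm{heavy}}$ samples, independently for each $j$, a set $H_j$ from the range of $\mathsf H_j$ with probability proportional to $\exp(-2^{-j}\Delta_j(x,H_j)/2)$. It outputs $S=F\cup\bigcup_jH_j$. Only finitely many levels matter, since $H_j=\emptyset$ when $\tau_j>n$.

\begin{theorem}\label{thm:heavy}
The mechanism $\M_{\mathrm{heavy}}$ is $d$-private. For every $x\in\mathcal D_n$, its output satisfies
\[
\E|S|\le6T\qquad\text{and}\qquad\E\sum_{u\notin S}(x_u/\sigma)^{3/2}\lesssim T .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:heavy}.

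\subsection{$\dX$-Private Synthetic Histogram Mechanism}

Let $G=(I-K)^{-1}=\sum_{i\ge0}K^i$, and let $R_u=\sum_vG(u,v)$. For a set $S\supseteq F$, define affine maps $h$ and $w$ by
\[
h_u(y)=\begin{cases}b_u+1&\text{if }u\in S,\\ b_u+y_u/(\sigma R_u)&\text{if }u\notin S,\end{cases}\qquad\qquad w(y)=G\,h(y).
\]
Thus $w(y)$ is the histogram in units of $\sigma$ records, padded with fictitious mass and smoothed along the local part of the metric. Let $\varphi$ be an antiderivative of $-2\log(1+t^{-1/2})$ on $(0,\infty)$, so that $\varphi''(t)=1/(t+t^{3/2})$. Our potential is
\[
\Phi_S(y)=\frac1{40}\sum_v\varphi(w_v(y)).
\]
For small $t$, the function $\varphi$ behaves like $t\log t$. For large $t$ its derivative stays bounded, which avoids a logarithmic loss.

Given a prior $\pi$, the mechanism $\M_\pi$ outputs a vector $\hat x\in\R^N$ as follows.
\begin{enumerate}
\item \emph{Heavy elements:} sample $S\sim\M_{\mathrm{heavy}}(x)$.
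\item \emph{Laplace mechanism:} for $u\in S$, set $\hat x_u=x_u+\gamma_u\xi_u$. Here $\gamma_u=2/\min\{d_u,\delta\}$, and the $\xi_u$ are independent standard Laplace variables.
\item \emph{Bregman mechanism:} let $\pi_S$ be the posterior of $\pi$ given $S$. Sample $y\sim\M_{\Phi_S,\pi_S}(x)$, and set $\hat x_u=y_u$ for $u\notin S$.
\end{enumerate}
In the case $\Gamma>n/4$, we let $\M_\pi$ output $\hat x=0$.

\begin{theorem}\label{thm:synth-priv}
For every $S\supseteq F$, the potential $\Phi_S$ is admissible. The mechanism $\M_\pi$ is $3d$-private.
\end{theorem}

\begin{theorem}\label{thm:synth-util}
Let $x\sim\pi$ and $\hat x\sim\M_\pi(x)$. For every $\kappa\ge1$ and every $Q\in[-1,1]^{\kappa\times N}$,
\[
\E\|Q(\hat x-x)\|_\infty\lesssim\Gamma\cdot\max\Big\{1,\sqrt{\log(2\kappa)/L}\Big\}.
\]
\end{theorem}

Note that $\M_\pi$ does not depend on $Q$. The workload enters only in the minimax step that removes the prior. Both theorems are proved in Appendix~\ref{app:synth}, and part 1 of Theorem~\ref{thm:main} is deduced in Appendix~\ref{app:upper}.

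\section{Lower Bound}

We now show that no mechanism does better. Loads must be integers if they are to describe datasets. A \emph{hiding scheme} is a family of disjoint sets $B_j$ of size at least two, with positive integers $m_j$, such that
\[
\sum_jm_j\le n\qquad\text{and}\qquad m_j\diam(B_j)\le\log|B_j|+2\quad\text{for all }j.
\]

\begin{lemma}\label{lem:round}
In the setting of Theorem~\ref{thm:main}, suppose that $d_u\le1$ for all $u$, or that $\Gamma\ge2\sqrt{nL}$. Then there is a hiding scheme with at most $t_*$ sets and $\|m\|_{[L]}\ge\Gamma/8$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $k\ge k_0$, $p\in[1,\infty]$ and $L=\min\{p,\log2k\}$. Fix a hiding scheme with $\sum_j\log|B_j|\le\sqrt k$. Then $\err_p(Q,n)\gtrsim\|m\|_{[L]}$ for all but an $e^{-\sqrt k}$ fraction of the matrices $Q\in\{-1,1\}^{k\times N}$.
\end{theorem}

A scheme with at most $t_*$ sets has $\sum_j\log|B_j|\le t_*\log N$, so these two statements give part 2 of Theorem~\ref{thm:main}. Their proofs are given in Appendix~\ref{app:lower}.

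\section{Discussion}\label{sec:discuss}

\descr{Example Metrics:}
Let $s=\max_B\rho(B)$. Every allocation has $\|m\|_1\le n$ and $\|m\|_2^2\le sn$, so
\begin{equation}\label{eq:growth}
\Gamma(n,L)\le\min\{n,\sqrt{snL}\}.
\end{equation}
If $\X$ contains $\lceil n/s\rceil$ disjoint sets of density $\gtrsim s$, then equal loads show that \eqref{eq:growth} is tight up to a constant. For uneven metrics it can be far from tight.

\smallskip\textit{Differential Privacy and Policy Graphs:}
For $\epsilon$-differential privacy, $s=\log N/\epsilon$, and \eqref{eq:growth} recovers the rates of \cite{Nik} for $p=2$ and of \cite{Fit,Zou} for $p=\infty$. More generally, let $d$ be $\epsilon$ times the path metric of a connected Blowfish policy graph \cite{HMD} with maximum degree $D$. A set of diameter $\epsilon r$ has at most $(D+1)^r$ elements, so $s\le\log(D+1)/\epsilon$.

\smallskip\textit{Attribute-Wise Budgets:}
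Suppose that there are $J$ attributes, where the $i$th takes $N_i\ge2$ values, and that $d(u,v)=\sum_i\epsilon_i\ind{u_i\ne v_i}$ with $\epsilon_1\le\dots\le\epsilon_J$. This is a motivating metric of \cite{KPAK}. Put $M_j=N_1+\dots+N_j$. We claim that
\[
s_0/4\le s\le4s_0,\qquad\text{where }s_0=\max_j\frac{\log M_j}{\epsilon_j}.
\]
For the lower bound, consider the elements obtained from a fixed one by changing at most one of the first $j$ attributes. They form a set of size at least $1+M_j/2\ge\sqrt{M_j}$ and diameter at most $2\epsilon_j$. For the upper bound, every $u$ satisfies
\[
\sum_ve^{-2s_0d(u,v)}\le\prod_i(1+N_i/M_i^2)\le e^{2/M_1}\le e .
\]
Hence $\log|B|\le1+2s_0\diam(B)\le4s_0\diam(B)$, because $s_0\diam(B)\ge s_0\epsilon_1\ge\log2$.

View $\X$ as a product of cyclic groups. The set used for the lower bound has at most $M_J$ elements, so it has at least $N/M_J^2$ disjoint translates. Therefore $\Gamma(n,L)\asymp\min\{n,\sqrt{s_0nL}\}$ for all $n\le sN/M_J^2$. In particular, maximum error $\alpha n$ is attainable with $O(s_0\log(2k)/\alpha^2)$ records, whereas the bounds of \cite{KPAK} require order $\log N\log k/(\epsilon_1\alpha^3)$. For binary attributes with equal budgets, the dependence on $J$ drops from linear to logarithmic. For $\epsilon_j=\epsilon\log(2j)$, it disappears.

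\smallskip\textit{Location Privacy:}
Let $\X\subset\R^2$, with the Euclidean metric. If the closest pair in $B$ is at distance $r$, then $|B|\le(1+2\diam(B)/r)^2$. So $\rho(B)\le4/d_u$ for some $u\in B$. Conversely, Lemma~\ref{lem:pairs} in the appendix turns nearest-neighbor distances into disjoint pairs. It follows that
\[
\Gamma(n,L)\asymp\max\Big\{\|m\|_{[L]}:0\le m_u\le1/d_u,\ \sum_um_u\le n\Big\}.
\]
For instance, fix $\beta\in[0,1/2)$, and take points on a line whose $i$th gap is $\epsilon i^\beta$, where $\epsilon\le N^{-\beta}$. For $1\le\epsilon n\le N^{1-\beta}$ and large $k$, the minimax root mean squared error is $\epsilon^{-1}(\epsilon n)^{(1-2\beta)/(2-2\beta)}$, up to constants depending on $\beta$. For $\beta>0$ this is polynomially smaller than \eqref{eq:growth}.

\descr{Few or Structured Queries:}
Theorem~\ref{thm:main} gives the optimal error for worst-case and for random workloads when $k$ is large. It does not give the optimal error for small $k$. Nor does it do so for each individual workload: queries that vary slowly with the metric can be answered more accurately, as the experiments in \cite{KPAK} illustrate.

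\descr{Computation:}
Problem \eqref{eq:pre} and the minimax step range over all histograms. They use only public information, but we do not know how to carry them out in polynomial time.

\section{Related Work}

Metric privacy was introduced in \cite{CABP}, and it underlies geo-indistinguishability \cite{ABCP}. The closest work to ours is \cite{KPAK}, whose model we use. It adapts the Laplace, exponential, SmallDB and MWEM mechanisms to a given metric and workload, and does not prove lower bounds. Haney, Machanavajjhala and Ding \cite{HaMD} reduce Blowfish privacy to differential privacy on a transformed workload, for certain classes of graphs and mechanisms. In contrast, we bound the error of all mechanisms, for any metric.

Ghazi, Kumar, Manurangsi and Steinke \cite{GKMS} study equal per-attribute budgets. They obtain a logarithmic dependence on the number of attributes for heavy hitters, and improved bounds on averaged error for marginals. They leave a maximum error bound for their variant of MWEM open. Theorem~\ref{thm:main} gives a logarithmic dependence for the maximum error of any workload. Boedihardjo, Strohmer and Vershynin \cite{BSV} compare logarithms of packing numbers with radii, much as our density does. They characterize the accuracy of releasing a point of a metric space when the error metric is the privacy metric or an ultrametric. Neither case covers general linear queries.

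For pure differential privacy, the cube-root bounds of \cite{BLR,HLM} were improved to a square root by Nikolov \cite{Nik} for mean squared error. Fitzsimons \cite{Fit} did the same for maximum error, proving a conjecture of Nikolov and Ullman, and Zou \cite{Zou} gave a polynomial-time mechanism. We claim no novelty for that special case. Workload-specific guarantees under differential privacy appear in \cite{HT,NTZ}. Our lower bound combines the packing arguments for random workloads in \cite{HT,Har} with an Assouad-type product construction (cf.\ \cite{ASZ}).

Several of our tools have known origins. Mir \cite{Mir} observed that solutions of rate-distortion problems are exponential mechanisms. Problem \eqref{eq:pre} is maximum likelihood estimation of a mixture, whose first-order conditions are classical \cite{Lin} and whose relation to Bregman rate-distortion is developed in \cite{BMDG}. Theorem~\ref{thm:breg-util} is similar in spirit to the conditioning argument of correlation rounding \cite{RT}. Each level of $\M_{\mathrm{heavy}}$ is an inverse sensitivity mechanism \cite{AD}. A minimax argument over weightings of datasets is used for private learning in \cite{YDL}.

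\section{Conclusion}

We have shown that one combinatorial quantity, the hiding capacity, gives the optimal error of $\dX$-private mechanisms for large workloads of linear queries, up to universal constants. A curator can therefore compare choices of budgets by looking at their disjoint dense sets. Attaining this error in polynomial time, and extending the characterization to few queries and to approximate privacy, are left as future work.

\appendix
\section{Proofs}

\subsection{Bregman Mechanism}\label{app:breg}

\begin{proof}[Proof of Theorem~\ref{thm:breg-priv}]
The map $y\mapsto(e^{-D_\Phi(x,y)/2})_{x\in\mathcal D_n}$ is continuous on the compact set $\mathcal H_n$, and its coordinates are positive. The convex hull of its image is compact, and consists exactly of the vectors $Z_\nu$ with $\nu$ finitely supported. So \eqref{eq:pre} has a maximizer.

The output law does not change if we replace the score $D_\Phi(x,y)$ by $D_\Phi(x,y)-\Phi(x)$. Moving a record from $u$ to $v$ changes the new score by $|\partial_u\Phi(y)-\partial_v\Phi(y)|\le d(u,v)$. Privacy follows from Fact~\ref{fact}(4).
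\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:breg-util}]
For $y'\in\mathcal H_n$, let
\[
\Lambda(y')=\sum_x\pi(x)\,e^{-D_\Phi(x,y')/2}/Z_\nu(x).
\]
The derivative of the objective \eqref{eq:pre} at $\nu$, in the direction of the point mass at $y'$, is $\Lambda(y')-1$. By optimality, $\Lambda(y')\le1$ for every $y'$. Since $\sum_y\nu(y)\Lambda(y)=1$, we have $\Lambda=1$ on the support of $\nu$.

Fix $y$ in this support. The posterior of $x$ given $y$ is then $\pi(x)e^{-D_\Phi(x,y)/2}/Z_\nu(x)$. Hence, for every $y'\in\mathcal H_n$,
\begin{equation}\label{eq:kkt}
\E\big[e^{(D_\Phi(x,y)-D_\Phi(x,y'))/2}\bigm|y\big]=\Lambda(y')\le1 .
\end{equation}
Fix a value $a$ with $P_a:=\Pb[A=a\mid y]>0$, and take $y'=\E[x\mid y,A=a]$. The difference $D_\Phi(x,y)-D_\Phi(x,y')$ is affine in $x$. Its mean given $y$ and $A=a$ is therefore its value at $x=y'$, which is $D_\Phi(y',y)$. Restricting \eqref{eq:kkt} to the event $A=a$ and applying Jensen's inequality gives
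\[
P_a\,e^{D_\Phi(y',y)/2}\le1 .
\]
Thus $D_\Phi(y',y)\le2\log(1/P_a)$. Average over $a$, using $\sum_aP_a\log(1/P_a)\le\log M$, and then over $y$.
\end{proof}

\subsection{Structure of the Metric}\label{app:structure}

Order the elements so that their nearest-neighbor distances are $d_{(1)}\le\dots\le d_{(N)}$.

\begin{lemma}\label{lem:pairs}
There are disjoint pairs $P_j\subseteq\X$, for $0\le j<\lceil N/4\rceil$, with $\diam(P_j)\le2d_{(4j+1)}$.
\end{lemma}
\begin{proof}
Suppose that $P_0,\dots,P_{j-1}$ have been chosen. They use $2j$ elements, so at least $2j+1$ of the first $4j+1$ elements are unused. If one of these has an unused nearest neighbor, pair the two. Otherwise two of them share a used nearest neighbor, and we pair those two.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Suppose that some family of disjoint dense sets has total density at least $n$, and take a minimal such family. Its size $t$ satisfies $(t-1)\sigma<n$, so $t\le2T$. Choose loads $m_j\le\rho(B_j)$ that sum to $n$. Taking $a_j=\sqrt{L/(2T)}\le1$ in \eqref{eq:norm} gives $\Gamma\ge n\sqrt{L/(2T)}=\sqrt2\,\Gamma$. This is a contradiction, as $\Gamma>0$.

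Now take the pairs $P_j$ of Lemma~\ref{lem:pairs} with $4j+1\le|F|$. They satisfy
\[
\rho(P_j)\ge\frac{\log2}{2d_{(4j+1)}}\ge\frac1{3d_{(4j+1)}}\ge\sigma .
\]
By the first part, there are fewer than $T$ of them, so $|F|\le4T$. Also by the first part, the loads $m_j=\rho(P_j)$ form an allocation. The vector $(1/d_u)_{u\in F}$ is dominated coordinate-wise by four copies of $3m$, so its norm is at most $12\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
\textbf{Part 1.} The triangle inequality gives $r_v\le r_u+d(u,v)$. If $u\ne v$ and $K(u,v)=0$, then $d(u,v)\ge\min\{r_u,r_v\}$. Hence $r_v\le2d(u,v)$, and $b_v\ge e^{-\lambda d(u,v)}$.

\textbf{Part 2.} For $r<r_u$, the ball $\Ball(u,r)$ is a single point or is not dense, so $|\Ball(u,r)|\le e^{2\sigma r}$. List the elements by distance from $u$, starting with $u$ itself. If the $i$th element $v$ has $d(u,v)<r_u$, then $i\le e^{2\sigma d(u,v)}$, that is, $e^{-\lambda d(u,v)/2}\le i^{-4}$. The sum is therefore at most $\sum_{i\ge2}i^{-4}<1/2$.

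\textbf{Part 3.} Fix $r>0$, and let $V=\{v:r_v\le r\}$. Choose a maximal set of centers in $V$ with pairwise distances greater than $2r$. The balls of radius $r$ around the centers are disjoint, and each contains a dense set. So there are fewer than $T$ centers. Assigning each element of $V$ to a nearest center splits $V$ into fewer than $T$ clusters of diameter at most $4r$.

Cut each cluster into groups of size $M=\lceil e^{4\sigma r}\rceil\ge2$ and a remainder of size less than $M$. Every full group is dense, so there are fewer than $T$ full groups in total. Hence $|V|\le2TM\le4Te^{4\sigma r}$, and
\[
\sum_vb_v=\int_0^\infty8\sigma e^{-8\sigma r}\,|\{v:r_v\le r\}|\,dr\le32\sigma T\int_0^\infty e^{-4\sigma r}\,dr=8T.\qedhere
\]
\end{proof}

\subsection{Heavy Element Mechanism}\label{app:heavy}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
The score $\Delta_j(\cdot,H)$ is a distance to a set. By Fact~\ref{fact}, level $j$ is $2^{-j}d$-private, and all levels together are $d$-private.

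For utility, fix $x$ and $j$. Write $\epsilon=2^{-j}$, $\tau=\tau_j$ and $t=\lceil\tau/2\rceil$. For $v\notin F$, define a cost $c_v$ as follows. If $x_v\ge\tau/2$, let $c_v=0$. There are at most $2n/\tau$ such elements. Otherwise, let $c_v$ be the sum of the distances from $v$ to the $t$ nearest records not located at $v$, with $c_v=\infty$ if there are fewer than $t$ such records. In this second case, at least $t$ records must move to $v$ for its count to reach $\tau$. Distinct elements receive distinct records, so
\begin{equation}\label{eq:cost}
\Delta_j(x,H)\ge\sum_{v\in H}c_v .
\end{equation}

Suppose that $0<c_v<\infty$, and let $\bar r_v=c_v/t$ be the average of the $t$ distances. Since $v\notin F$, we have $\bar r_v>\delta$. Lemma~\ref{lem:structure}(1) gives $e^{-\lambda d(u,v)}\le b_v+K(u,v)$ for $u\ne v$. By convexity,
\[
e^{-\lambda\bar r_v}\le b_v+\frac2\tau\sum_ux_uK(u,v).
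\]
By parts 2 and 3 of that lemma, the right side sums over $v$ to at most $8T+n/\tau$. Furthermore,
\[
\epsilon c_v/4-\lambda\bar r_v\ge(4\cdot8^j-16)\sigma\bar r_v\ge\tfrac23\cdot8^j\ge j\log16 .
\]
Since $n/\tau=16^{-j}T/32$, we conclude that
\[
\mu:=\sum_{v\notin F}e^{-\epsilon c_v/4}\le\frac{2n}\tau+16^{-j}\Big(8T+\frac n\tau\Big)\le9\cdot16^{-j}T .
\]

The set $\mathsf H_j(x)$ has score zero, so the normalizing constant at level $j$ is at least one. Using \eqref{eq:cost},
\[
\E\,e^{|H_j|+\epsilon\Delta_j(x,H_j)/4}\le\sum_He^{|H|-\epsilon\Delta_j(x,H)/4}\le\prod_{v\notin F}\big(1+e^{1-\epsilon c_v/4}\big)\le e^{e\mu}.
\]
Jensen's inequality now gives
\[
\E|H_j|\le25\cdot16^{-j}T\qquad\text{and}\qquad\E\,\Delta_j(x,H_j)\le100\cdot8^{-j}T.
\]
Summing the first bound over $j$ and adding $|F|\le4T$ yields $\E|S|\le6T$.

Let $W_j$ be the sum of $x_u$ over the elements $u\notin S$ with $x_u\ge2\tau_j$. To reach a dataset $x'$ with $\mathsf H_j(x')=H_j$, at least half of the records at each such $u$ must leave, and each travels more than $\delta$. So $\Delta_j(x,H_j)\ge W_j/(6\sigma)$, and $\E W_j/\sigma\le600\cdot8^{-j}T$.

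Finally, $(x_u/\sigma)^{1/2}<32$ if $x_u<2\tau_1$, and $(x_u/\sigma)^{1/2}<32\cdot4^j$ if $2\tau_j\le x_u<2\tau_{j+1}$. Therefore
\[
\E\sum_{u\notin S}(x_u/\sigma)^{3/2}\le32T+\sum_{j\ge1}32\cdot4^j\cdot600\cdot8^{-j}T\lesssim T.\qedhere
\]
\end{proof}

\subsection{Synthetic Histogram Mechanism}\label{app:synth}

By Lemma~\ref{lem:structure}(2) and the triangle inequality, $\sum_vK^i(u,v)e^{\lambda d(u,v)/2}\le2^{-i}$ for all $i\ge0$. So $G$ is well defined, symmetric and nonnegative, and $\sum_vG(u,v)e^{\lambda d(u,v)/2}\le2$. Using $e^t\ge1+t$, we obtain
\begin{equation}\label{eq:green}
1\le R_u\le2\qquad\text{and}\qquad\sum_vG(u,v)\,\lambda d(u,v)\le2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:synth-priv}]
Fix $y\in\mathcal H_n$, and write $h=h(y)$ and $w=w(y)$. Since $w=h+Kw$, we have $w_v\ge b_v+K(u,v)w_u$ for all $u\ne v$. Lemma~\ref{lem:structure}(1) then gives
\begin{equation}\label{eq:harnack}
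\min\{1,w_v\}\ge e^{-\lambda d(u,v)}\min\{1,w_u\}.
\end{equation}
As $w\ge h\ge0$ and $h\ne0$, all coordinates of $w$ are positive. So $\Phi_S$ is convex and smooth on the open convex set $\{y:w(y)>0\}$, which contains $\mathcal H_n$.

Let $\psi(v)=\log\min\{1,w_v\}$. By \eqref{eq:harnack}, $|\psi(u)-\psi(v)|\le\lambda d(u,v)$. From
\[
\varphi'(t)=-2\log(1+t^{-1/2})=\log t-2\log(1+t^{1/2}),
\]
we see that $|\varphi'(w_v)-\psi(v)|\le2\log2<2$.

Let $f(u)=40\sigma\,\partial_u\Phi_S(y)$. For $u\in S$ we have $f(u)=0$, and also $\psi(u)=0$ because $w_u\ge1$. For $u\notin S$ we have $f(u)=\sum_vG(u,v)\varphi'(w_v)/R_u$, so \eqref{eq:green} gives
\[
|f(u)-\psi(u)|\le2+\sum_v\frac{G(u,v)}{R_u}\,\lambda d(u,v)\le4 .
\]
Now take $u\ne v$. If both lie in $S$, then $f(u)=f(v)$. Otherwise one of them lies outside $F$, so $d(u,v)>1/(3\sigma)$, and
\[
|f(u)-f(v)|\le\lambda d(u,v)+8\le40\sigma\,d(u,v).
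\]
Hence $\Phi_S$ is admissible.

Step 1 of $\M_\pi$ is $d$-private by Theorem~\ref{thm:heavy}. For each fixed $S$, step 3 is $d$-private by Theorem~\ref{thm:breg-priv}. In step 2, moving a record from $u$ to $v$ changes at most the two counts at $u$ and $v$. Each change alters the log-density by at most $d(u,v)/2$, because $1/\gamma_u\le d_u/2$ for all $u\in S$. The claim follows by composition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:synth-util}]
The case $\Gamma>n/4$ is immediate. Otherwise we bound the contributions of $S$ and of its complement separately.

\textbf{Coordinates in $S$.} Condition on $S$, and put $\gamma_u=0$ for $u\notin S$. By Lemma~\ref{lem:few},
\[
\|\gamma\|_{[L]}\le24\Gamma+6\sigma\sqrt{L|S|}.
\]
Let $\gamma=\gamma'+\gamma''$ attain the minimum in \eqref{eq:norm}. Clearly $\E\|Q(\gamma'\odot\xi)\|_\infty\le\|\gamma'\|_1$. Given the magnitudes $|\xi_u|$, the signs are independent and uniform. The maximal inequality for Rademacher sums therefore gives
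\[
\E\|Q(\gamma''\odot\xi)\|_\infty\le\sqrt{2\log2\kappa}\ \E\|\gamma''\odot\xi\|_2\le2\sqrt{\log2\kappa}\,\|\gamma''\|_2 .
\]
So the contribution is at most $2\|\gamma\|_{[L]}\max\{1,\sqrt{\log(2\kappa)/L}\}$. Since $\E|S|\le6T$ and $\sigma\sqrt{TL}=2\Gamma$, we have $\E\|\gamma\|_{[L]}\lesssim\Gamma$, as required.

\textbf{Coordinates outside $S$.} Among the $2\kappa$ rows of $Q$ and $-Q$, let $q^A$ be the first that maximizes $\sum_{u\notin S}q_u(x_u-y_u)$. Put $y'=\E[x\mid S,y,A]$, $w=w(y)$ and $w'=w(y')$. The contribution is
\begin{equation}\label{eq:outside}
\E\sum_{u\notin S}q^A_u(x_u-y_u)=\E\sum_{u\notin S}q^A_u(y'_u-y_u)\le2\sigma\,\E\|h(y')-h(y)\|_1\le3\sigma\,\E\|w'-w\|_1 .
\end{equation}
Here we used $R_u\le2$, the identity $h=(I-K)w$, and the fact that the columns of $K$ sum to at most $1/2$.

Given $S$, the dataset has law $\pi_S$, so Theorem~\ref{thm:breg-util} applies. It gives $\E D_{\Phi_S}(y',y)\le2\log2\kappa$. With $M=1$, it also gives $D_{\Phi_S}(\E[x\mid S,y],y)=0$. As $\varphi$ is strictly convex and $w(\cdot)$ is affine,
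\begin{equation}\label{eq:means}
w=\E[w(x)\mid S,y]\qquad\text{and}\qquad w'=\E[w(x)\mid S,y,A].
\end{equation}
Let $g(t)=t+t^{3/2}=1/\varphi''(t)$, which is increasing and convex. By Taylor's theorem,
\[
\sum_v\frac{(w'_v-w_v)^2}{g(w'_v)+g(w_v)}\le80\,D_{\Phi_S}(y',y).
\]
Apply the Cauchy--Schwarz inequality, and then Jensen's inequality with \eqref{eq:means}:
\[
\big(\E\|w'-w\|_1\big)^2\le160\log(2\kappa)\ \E\sum_v\big(g(w'_v)+g(w_v)\big)\le320\log(2\kappa)\ \E\sum_vg(w_v(x)).
\]
The rows and columns of $G$ sum to at most $2$, so $G$ has norm at most $2$ on $\ell_1$ and on $\ell_{3/2}$. Since $b_u\le1$ and $R_u\ge1$,
\[
\sum_vg(w_v(x))\lesssim\sum_ug(h_u(x))\lesssim\sum_ub_u+|S|+\frac n\sigma+\sum_{u\notin S}(x_u/\sigma)^{3/2}.
\]
The right side has expectation $\lesssim T$, by Lemma~\ref{lem:structure}(3) and Theorem~\ref{thm:heavy}. Thus \eqref{eq:outside} is $\lesssim\sigma\sqrt{T\log2\kappa}=2\Gamma\sqrt{\log(2\kappa)/L}$.
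\end{proof}

\subsection{The Upper Bound}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Fix a prior $\pi$, and run $\M_\pi$ with $L=\min\{p,\log2k\}$ on $x\sim\pi$. Let $z=Q(\hat x-x)$. We first show that $\E|z|_p\le C_1\Gamma$ for a universal constant $C_1$. If $p\ge\log2k$, this follows from $|z|_p\le\|z\|_\infty$ and Theorem~\ref{thm:synth-util}.

Otherwise $L=p$. For $j\ge1$, let $\kappa_j=\lceil e^{jp}\rceil$, and let $U_j(z)$ be the expected maximum of $|z_i|$ over $\kappa_j$ independent uniform indices $i$. At most a $1/\kappa_j$ fraction of the coordinates have $|z_i|>2U_j(z)$. Indeed, otherwise the maximum would exceed $2U_j(z)$ with probability at least $1-1/e$, contradicting Markov's inequality. Splitting the coordinates at the thresholds $2U_j(z)$ gives
\[
|z|_p\le2U_1(z)+\sum_{j\ge1}2e^{-j}\,U_{j+1}(z).
\]
The mechanism does not depend on the workload, so Theorem~\ref{thm:synth-util} applies to every choice of $\kappa_j$ rows. As $\log2\kappa_j\le3jp$, it gives $\E\,U_j(z)\lesssim\sqrt j\,\Gamma$. The claim follows by summing.

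Next we remove the prior. The finite risk vectors $(\E|\M(x)-Qx|_p)_{x\in\mathcal D_n}$ of $3d$-private mechanisms form a convex set, by Fact~\ref{fact}(1). Suppose that this set misses the open convex set of vectors whose coordinates are all below $2C_1\Gamma$. A separating hyperplane then gives a prior $\pi$ under which every such mechanism has average risk at least $2C_1\Gamma$. This contradicts the bound for $Q\M_\pi$. So some $3d$-private mechanism has error at most $2C_1\Gamma$ on every dataset.

Finally, apply this result to the metric $d/3$. Dividing the loads of an allocation for $d/3$ by three gives an allocation for $d$. So the hiding capacity of $d/3$ is at most $3\Gamma$, and we may take $C=6C_1$.
\end{proof}

\subsection{The Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Take an optimal allocation, and let $\theta=\Gamma^2/(4nL)$. The loads smaller than $\theta$ have norm at most $\sqrt{L\theta n}=\Gamma/2$. Discard them. The remaining loads have norm at least $\Gamma/2$, and their number $t'$ is at most $\min\{N/2,\,4Ln^2/\Gamma^2\}$. Let $t=\min\{n,t'\}\le t_*$.

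Suppose first that the remaining loads of size at least one have norm at least $\Gamma/4$. There are at most $t$ of them, and rounding them down gives the required scheme. This case always applies when $\Gamma\ge2\sqrt{nL}$, since then $\theta\ge1$.

Otherwise $d_u\le1$ for all $u$, and the remaining loads below one have norm at least $\Gamma/4$. Their sum, and the sum of their squares, are at most $t$. So $\min\{t,\sqrt{Lt}\}\ge\Gamma/4$. Lemma~\ref{lem:pairs} supplies $\lceil t/2\rceil\le\lceil N/4\rceil$ disjoint pairs of diameter at most $2$. With load one on each, they form a hiding scheme of norm at least $\Gamma/8$.
\end{proof}

We use the following result of Montgomery-Smith, written in our notation.

\begin{theorem}[\cite{MS}]\label{thm:ms}
There is a universal constant $c_0\ge1$ such that, for every nonzero $z\in\R^N$, every $L'>0$, and $q$ uniform in $\{-1,1\}^N$,
\[
\Pb\big[\langle q,z\rangle>\|z\|_{[L']}/c_0\big]\ge e^{-c_0L'}/c_0 .
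\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\Omega=\prod_jB_j$, so that $|\Omega|\le e^{\sqrt k}$. For $\omega\in\Omega$, define the dataset
\[
x(\omega)=\sum_jm_je_{\omega_j}+\Big(n-\sum_jm_j\Big)e_1 .
\]
Let $a\ge0$ attain $\|m\|_{[L]}$ in \eqref{eq:norm}. Since the sets $B_j$ are disjoint,
\begin{equation}\label{eq:sep}
\|x(\omega)-x(\omega')\|_{[L]}\ge\sum_ja_jm_j\ind{\omega_j\ne\omega'_j}.
\end{equation}

\textbf{A random workload separates the datasets.} Fix $z=x(\omega)-x(\omega')\ne0$, and apply Theorem~\ref{thm:ms} with $L'=L/(4c_0)$. Note that $\|z\|_{[L']}\ge\|z\|_{[L]}/(2\sqrt{c_0})$. Each row $q$ of a uniform sign matrix $Q$ thus satisfies $\langle q,z\rangle>\|z\|_{[L]}/(2c_0^{3/2})$ with probability at least
\[
\eta:=e^{-L/4}/c_0\ge(2k)^{-1/4}/c_0 .
\]
By the Chernoff bound, at least $\eta k/2$ rows do so, except with probability $e^{-\eta k/8}$. For $k\ge k_0$ we have $|\Omega|^2e^{-\eta k/8}\le e^{-\sqrt k}$. Also $(\eta/2)^{1/p}\ge e^{-1/4}/(2c_0)$, because $p\ge\max\{1,L\}$. Hence, with probability at least $1-e^{-\sqrt k}$,
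\begin{equation}\label{eq:embed}
|Qx(\omega)-Qx(\omega')|_p\ge c_1\|x(\omega)-x(\omega')\|_{[L]}\qquad\text{for all }\omega,\omega'\in\Omega,
\end{equation}
where $c_1>0$ is universal. Fix any such $Q$.

\textbf{Privacy prevents decoding.} Let $\M$ be $d$-private, and let $\omega$ be uniform in $\Omega$. Let $\hat\omega\in\Omega$ minimize $|Qx(\hat\omega)-\M(x(\omega))|_p$, with ties broken by a fixed rule. Fix $j$ and all coordinates of $\omega$ except the $j$th. For $u,v\in B_j$, let $P_v(u)$ be the probability that $\hat\omega_j=u$ when $\omega_j=v$. The datasets involved are within distance $m_j\diam(B_j)\le\log|B_j|+2$ of each other. By Fact~\ref{fact}(3), $P_v(u)\ge P_u(u)/(e^2|B_j|)$, and so
\[
|B_j|=\sum_{u,v}P_v(u)\ge\Big(1+\frac{|B_j|-1}{e^2|B_j|}\Big)\sum_uP_u(u)\ge\Big(1+\frac1{2e^2}\Big)\sum_uP_u(u).
\]
It follows that $\Pb[\hat\omega_j\ne\omega_j]\ge1/(1+2e^2)\ge1/16$. By the choice of $\hat\omega$, together with \eqref{eq:embed} and \eqref{eq:sep},
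\[
2\,\E|\M(x(\omega))-Qx(\omega)|_p\ge\E|Qx(\hat\omega)-Qx(\omega)|_p\ge\frac{c_1}{16}\sum_ja_jm_j=\frac{c_1}{16}\|m\|_{[L]} .\qedhere
\]
\end{proof}

\end{document}
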